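# The Time–Communication Trade-off for Channel Simulation Without a Shared Proposal

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel simulation lets two parties agree on a sample from a target distribution using a number of bits governed by the target's relative entropy from a proposal. When only the decoder knows the proposal, the same codelength is achievable, but the standard protocol takes exponential time. We determine how much time is needed for distributions on $n$-bit strings that are accessed through next-symbol probabilities. Suppose the relative entropy is at most $d$, with $1\le d\le n^{1/4}$, and a constant error probability is allowed. For $\alpha$ between a large constant and $\log_2 n$, we give a protocol that uses $O(d\,n^{1/\alpha}\log^5 n)$ bits and runs in time $n^{O(\sqrt\alpha)}$. We also prove that every protocol using at most $d\,n^{1/\alpha}$ bits makes $n^{\Omega(\sqrt\alpha/\log^{3/2}\alpha)}$ queries in the worst case, even with unlimited interaction and computation. Thus polynomial time achieves overhead $n^\delta$ for every fixed $\delta>0$, but cannot achieve overhead $n^{o(1)}$. Overhead $\log^p n$, for fixed $p\ge6$, takes time $\exp(\widetilde\Theta(\log^{3/2}n))$. Our protocol also simulates conversations, so the same trade-off governs the compression of two-party protocols to their internal information cost in this query model.

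## 1 Introduction

Alice wants Bob to obtain a sample from a distribution $Q$. If they share a proposal $P$ and a source of randomness, she needs to send little more than $D_{\mathrm{KL}}[Q\|P]$ worth of information (Harsha et al., 2007; Li and El Gamal, 2018). The difficulty is the runtime. Greedy Poisson rejection sampling (GPRS; Flamich, 2023) overcomes it for unimodal density ratios on the line by a branch-and-bound search. That paper asks whether multivariate problems also admit efficient protocols.

GPRS uses the shared proposal twice: both parties simulate its arrivals, and Alice evaluates $dQ/dP$ at each one. This is impossible when $P$ depends on Bob's side information, or when the parties hold slightly different versions of a model. The same difficulty arises in every round of a conversation, because the speaker does not know what the listener expects to hear.

Braverman and Rao (2011) showed that not knowing $P$ costs almost nothing in communication. We ask what it costs in time, for general autoregressive models on $n$ binary symbols.

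The case $D_{\mathrm{KL}}[Q\|P]\le1$ is already interesting. With a shared proposal and constant error, a constant number of proposal samples suffices, so the problem takes $O(1)$ bits and $O(n)$ queries. Without one, each party can still sample from and evaluate its own model in linear time. Nevertheless, we show that polynomially many queries force polynomially many bits.

Our contributions are the following.

- We construct *dyadic rejection sampling*. Given next-symbol probabilities, it simulates any $n$-bit conversation with constant error, within a factor $O(n^{1/\alpha}\log^5n)$ of one plus its information cost. It runs in time $n^{O(\sqrt\alpha)}$ (Theorem 3.1).
- We prove that overhead $n^{1/\alpha}$ requires $n^{\Omega(\sqrt\alpha/\log^{3/2}\alpha)}$ queries, for information bounds between $1$ and $n^{1/4}$ (Theorem 4.1). This holds for all protocols, even when the whole string is generated by Alice, and needs no complexity assumption.
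- We deduce that, in this model, polylogarithmic overhead is achievable in quasi-polynomial time and not in polynomial time. The logarithm of the optimal runtime is determined up to a factor $O((\log\log n)^2)$ (Corollary 4.2).

## 2 Background

**Instances.** Identify strings $u\in\{\pm1\}^{<n}$ with the internal nodes of a binary tree. Each node has a publicly known *owner*, Alice or Bob. At every node, Alice has a next-symbol distribution $Q(\cdot\mid u)$ and Bob has a distribution $P(\cdot\mid u)$. These define laws $Q$ and $P$ on $\{\pm1\}^n$. The *target* $M$ uses the owner's distribution at every node. The instance's *divergence*, in nats, is
$$\mathcal D=D_{\mathrm{KL}}[M\|Q]+D_{\mathrm{KL}}[M\|P].$$

An instance is *one-way* if Alice owns every node. Then $M=Q$ and $\mathcal D=D_{\mathrm{KL}}[Q\|P]$. This is channel simulation with a proposal known only to the decoder.

**Conversations.** Consider a private-coin protocol with random inputs $X,Y$ and an $n$-bit transcript. Let $Q$ and $P$ be the laws of the transcript given $X$ and given $Y$. Then $M$ is its law given both inputs, and $\mathbb E[\mathcal D]$ is the protocol's *internal information cost* (Barak et al., 2013).

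**Simulation.** The parties share unlimited randomness and may communicate in both directions. A *query* returns the querying party's own distribution at any node it chooses. A protocol has *error* at most $\varepsilon$ if it can be coupled with $x\sim M$ so that both parties output $x$ with probability at least $1-\varepsilon$.

Our upper bound counts all operations, with unit-cost real arithmetic, elementary functions and random access to the shared randomness. Our lower bound counts only queries.

**Two existing solutions.** For a one-way instance, applying the sampler of Braverman and Rao (2011) to the entire string takes $O(\mathcal D+1)$ bits at constant error. However, it searches a space of size $2^n$.

Alternatively, the parties can couple their symbols one at a time and repair disagreements (Barak et al., 2013). This takes polynomial time. But the disagreements add up like total variation distances, so it uses about $\sqrt{n\mathcal D}$ bits, up to logarithms.

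**Notation.** We write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $H^2(p,q)\le D_{\mathrm{KL}}[p\|q]$. The symbol $\lesssim$ hides an absolute constant.

## 3 Dyadic Rejection Sampling

Pad the instance so that $n=2^k$. A *block* is a dyadic interval $v=(a,b]\subseteq(0,n]$. A block of length greater than one has a left half $v0$ and a right half $v1$.

The sampler has two ingredients. The first gives each party a short list of candidates for every block, and the lists usually agree. The second is a stopping rule that keeps the density ratio bounded, so that rejection sampling is cheap.

**Thinning the blocks.** Fix $\alpha\in[1,k]$, and set $N=\lceil e^{8\sqrt\alpha}\rceil$ and $S=\ln N$. Attach an independent uniform tag from $\{1,\dots,N\}$ to every symbol, and call the enlarged alphabet $\Sigma$. For a tagged string $y$, write $x$ for its untagged version and $Q_v(y)=Q(y_v\mid y_{\le a})$. Define
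$$f(z)=\sqrt{2/S}\,\sin\!\big(\pi(z-S)/S\big)\,\mathbf 1[S\le z\le2S],\qquad g(t)=f(\ln t)^2/t.$$
Then $g$ is a probability density on $[N,N^2]$, and $g\le1/N$.

The shared randomness contains an independent uniform $U_{v,y}\in[0,1]$ for each block $v=(a,b]$ and each $y\in\Sigma^b$. Alice's *weights* are $W_v=Q_v$ for blocks of length one, and otherwise
$$\overline W_v(y)=W_{v0}(y)\,W_{v1}(y),\qquad W_v(y)=g\big(U_{v,y}/\overline W_v(y)\big).\tag{1}$$
A weight ignores symbols beyond the end of its block, and $W_v=0$ when $\overline W_v=0$. Bob computes weights $W'_v$ in the same way from $P$.

Given a history $u\in\Sigma^a$, a party's *list* for $v$ consists of the continuations of $u$ with positive weight. As in GPRS, a candidate survives only if a shared random coordinate falls below a graph. Here it also receives a weight that varies smoothly with its probability.

**Drafts.** A *draft* by Alice is a pair $(U,y)$ with density $W_{(0,n]}(y)$ relative to the law of $U$ times counting measure. Its string has law $Q$. She produces it by rejection sampling among independent copies of $U$, and sends Bob the index of the accepted copy.

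**Stopping.** For a block $v$ and an owner $o$, let $q_{v,o}$ be the sum of $\ln Q(x_t\mid x_{<t})$ over the steps of $v$ owned by $o$. Define $p_{v,o}$ likewise from $P$. Call $v$ *bad* if, for some $o$, one of these sums is infinite or
$$\big|\lfloor2k\,q_{v,o}\rfloor-\lfloor2k\,p_{v,o}\rfloor\big|\ge2.$$
Let $\tau$ be the smallest right endpoint of a bad block, or $n$ if there is none. This is a stopping time.

A block that is not bad has $|q_{v,o}-p_{v,o}|<1/k$ for both owners. Every proper prefix is a union of at most $k$ blocks. Hence
$$e^{-1}\le\frac{M(x_{\le t})}{Q(x_{\le t})},\ \frac{M(x_{\le t})}{P(x_{\le t})}\le e\qquad\text{whenever }t<\tau.\tag{2}$$

**The algorithm.** A shared fair coin chooses the proposer of each *trial*. We describe Alice's trial; Bob's is symmetric.

> **Trial.**
> 1. Alice draws a draft.
> 2. The parties run $\mathrm{Search}((0,n])$, after which both know $x_{\le\tau}$.
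> 3. If Bob owns step $\tau$, they reject. Otherwise they accept with probability $M(x_{\le\tau})/(e\,Q(x_{\le\tau}))$.
>
> **Search($v$).**
> 1. If $v$ has length one, Alice sends $y_v$.
> 2. Otherwise she sends a hash of $y_v$. If Bob finds $y_v$ in his list, they test whether $v$ contains a bad block, and return if the test raises no alarm. In every other case they search $v0$ and then $v1$.
> 3. They check whether $v$ is bad. If it is, they end the whole search.

A *phase* repeats trials until one is accepted. The next phase starts at the end of the accepted prefix, with the remaining tree padded to depth $n$ by deterministic symbols. Appendix B implements the tests and comparisons.

**Theorem 3.1 (Runtime and codelength).** *Let $n\ge2$, $1\le\alpha\le\log_2n$, $d\ge0$ and $0<\varepsilon<1/2$. There is a protocol with error at most $\varepsilon$ on every instance with $\mathcal D\le d$ that uses at most*
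$$O\!\left(\frac{d+1}{\varepsilon}\,n^{1/\alpha}\log^5\frac n\varepsilon\right)\ \text{bits}\qquad\text{and}\qquad n^{O(\sqrt\alpha)}\varepsilon^{-O(1)}\ \text{time}.$$
*The same holds for a random instance with $\mathbb E[\mathcal D]\le d$, with the error averaged over the instance.*

See Appendices A and B for the proof. Each level of (1) multiplies the runtime by $e^{O(S)}$, and the squared Hellinger distance between the parties by $1+O(S^{-2})$. Over $k$ levels, these factors become $n^{O(\sqrt\alpha)}$ and $n^{1/\alpha}$.

## 4 The Runtime Is Nearly Optimal

**Theorem 4.1 (Query lower bound).** *There are absolute constants $\alpha_0,c>0$ with the following property. Let $\alpha_0\le\alpha\le\log_2n$ and $1\le d\le n^{1/4}$. Suppose a protocol exchanges at most $d\,n^{1/\alpha}$ bits and has error at most $1/3$ on every one-way instance with $\mathcal D\le d$. Then its worst-case number of queries is at least*
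$$n^{\,c\sqrt\alpha/(\log\alpha)^{3/2}}.$$

**The hard instance (sketch; see Appendices C and D).** Every node carries an independent random bias, which Alice sees exactly and Bob sees with slight noise. Given a protocol, let $w_t$ be the likelihood that its output passes through its actual node at depth $t$, conditional on everything outside that node's subtree.

With $T$ queries, the parties enter at most $T+1$ subtrees at any depth. Consequently, $\ln w_t$ is bounded above and has mean at least $-\ln T-O(1)$.

Low communication forces $w_t$ to be insensitive to small changes in the biases. We measure sensitivity by a Fourier potential that is monotone in the length of a window. It must therefore be nearly constant across most scales.

At each such scale, we show that the maxima of $\ln w_t$ over two nearby windows differ by $\Omega(\sqrt{\alpha/\log\alpha})$ on average. These differences accumulate over $\Omega(\log n/\log\alpha)$ scales, and their total is $O(\ln T)$.

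**Corollary 4.2 (The trade-off).** *Consider either one-way or general instances with $\mathcal D\le d$, where $1\le d\le n^{1/4}$. Allow error $1/3$, and call the number of bits divided by $d$ the overhead.*

1. *For every fixed $\delta>0$, overhead $O(n^\delta)$ is achievable in polynomial time.*
2. *Overhead $n^{o(1)}$ is not achievable with polynomially many queries.*
3. *For fixed $p\ge6$ and large $n$, the least runtime $T^*$ at overhead $\log^pn$ satisfies*
$$\Omega_p\!\left(\frac{\log^{3/2}n}{(\log\log n)^2}\right)\le\log T^*\le O(\log^{3/2}n).$$

*Proof.* For the first claim, take $\alpha=\max\{1,2/\delta\}$ in Theorem 3.1. For the second, apply Theorem 4.1 with an arbitrarily large constant $\alpha$. For the third, take $\alpha=\log_2n$ in Theorem 3.1 and $\alpha=\log n/(p\log\log n)$ in Theorem 4.1. ∎

The proof of Theorem 4.1 uses one fixed input distribution, whose internal information cost is at most $d/12$. Knowing the input distribution therefore does not help.

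## 5 Related Work

**Runtime of channel simulation.** Agustsson and Theis (2020) derive hardness from the difficulty of sampling the target. Goc and Flamich (2024) bound the runtime of causal rejection samplers. In Theorem 4.1, sampling is easy, the divergence can be constant, and the protocol is arbitrary.

**Interactive compression.** Barak et al. (2013) compress an $n$-bit protocol of information cost $I$ to $\widetilde O(\sqrt{In})$ bits. Braverman (2012) achieves $2^{O(I)}$ bits, and Ganor et al. (2014) show that this exponential dependence is necessary. Kol (2016) and Sherstov (2016) obtain much stronger compression for independent inputs. Our phases follow the idea, used by Barak et al., Kol and Sherstov, of rejection sampling up to a frontier where the information is bounded.

A recent preprint (arXiv:2612.20520) gives an almost tight compression theorem for general protocols. We claim no improvement on it in communication alone. Our subject is the runtime. To our knowledge, neither overhead $n^\delta$ in polynomial time nor a superpolynomial query lower bound for compression has been published before.

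**Techniques.** Smooth randomized selection among shared candidates appears in the Poisson private representation (Liu et al., 2024). Sine-shaped weights convert $\ell_1$ sensitivity into $\ell_2$ sensitivity in Raz (2008) and Kindler et al. (2008). Recursion (1) resembles divide-and-conquer particle methods (Lindsten et al., 2017). It also resembles the binary tree mechanism for private counting (Dwork et al., 2010), whose Gaussian version has maximum error of order $\log^{3/2}n$.

Our test for bad blocks uses the sketch of Alon et al. (1999). The lower bound uses the spectral viewpoint on noise sensitivity (Benjamini et al., 1999) and the telescoping of maxima due to Dekking and Host (1991).

## 6 Discussion and Future Work

A shared proposal makes almost no difference to the communication needed for one-way channel simulation, but it can make a superpolynomial difference to the runtime. We have quantified this for general autoregressive models, up to a factor $O(\log^{3/2}\alpha)$ in the exponent.

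Closing that gap is one remaining problem. Another is to prove a comparable lower bound for models given by small circuits, since our hard instances have exponentially long descriptions. The lower bound does not apply to structured families such as product Gaussians, or to problems with a shared proposal. Finally, we have not optimized the logarithmic factors, and the constants in our sampler are too large for practical use.

## A Analysis of the Thinned Weights

All weights are at most $1/N$, so $\overline W_v\le N^{-2}$.

**Lemma A.1.** *Let $U$ be uniform on $[0,1]$ and let $p,q\in[0,N^{-2}]$. Then $\mathbb E\,g(U/p)=p$, $\Pr[g(U/p)>0]\le N^2p$, and*
$$\mathbb E\Big(\sqrt{g(U/p)}-\sqrt{g(U/q)}\Big)^2\le\Big(1+\frac{4\pi^2}{S^2}\Big)(\sqrt p-\sqrt q)^2.$$

*Proof.* The first two claims hold because $g$ is a density supported in $[0,N^2]\subseteq[0,1/p]$. They also settle the third when $pq=0$.

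Otherwise put $\Delta=\ln(p/q)$. Substituting $z=\ln(U/p)$ shows that the left-hand side equals
$$(\sqrt p-\sqrt q)^2+\sqrt{pq}\,\|f-f(\cdot+\Delta)\|_2^2.$$
The squared norm is at most $\Delta^2\|f'\|_2^2=\pi^2\Delta^2/S^2$. Finally,
$$(\sqrt p-\sqrt q)^2=4\sqrt{pq}\sinh^2(\Delta/4)\ge\sqrt{pq}\,\Delta^2/4.\qquad∎$$

Fix a block $v$ and a history $u$. Sums over $y$ below run over the continuations of $u$ through $v$. Put $Z_v(u)=\sum_yW_v(y)$ and $H_v^2(u)=\sum_y(\sqrt{Q_v(y)}-\sqrt{P_v(y)})^2$. The tags do not affect $H_v^2$.

**Lemma A.2.** *The following hold.*

1. *$\mathbb E\,W_v(y)=Q_v(y)$.*
2. *$\mathbb E\,Z_v(u)^2\le n$.*
3. *The list has expected size at most $N^2$, and can be computed with its weights in expected time $n^{O(\sqrt\alpha)}$.*
4. *$\mathbb E\sum_y\big(\sqrt{W_v(y)}-\sqrt{W'_v(y)}\big)^2\le n^{1/\alpha}H_v^2(u)$.*

*Proof.* We induct on the height $j=\log_2|v|$. The two halves use independent uniforms, so Lemma A.1 gives claim 1.

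For claim 2, let $V_j$ be the supremum of the variance of $Z_v(u)$ at height $j$, so $V_0=0$. The total masses of the right half after distinct histories are independent and have mean one. The squared weights of the left half have expected sum at most one. Hence $\sum_y\overline W_v(y)$ has variance at most $2V_{j-1}$. Thinning adds at most $\mathbb E\sum_yW_v(y)^2\le1$. Therefore $V_j\le2^j-1$.

The size bound in claim 3 follows from Lemma A.1. To compute a list, compute the left list, compute one right list for each of its entries, and thin the resulting pairs. The expected cost satisfies
$$C_j\le(N^2+1)C_{j-1}+N^4n^{O(1)},$$
which gives $C_k=n^{O(S)}$.

For claim 4, let $e_v(u)$ be half its left-hand side. By claim 1, $e_v(u)=1-\sum_y\mathbb E\sqrt{W_vW'_v}$. Define $\bar e_v$ in the same way from the weights before thinning. Independence gives
$$\bar e_v(u)=e_{v0}(u)+\sum_{y\text{ through }v0}\mathbb E\sqrt{W_{v0}(y)W'_{v0}(y)}\;e_{v1}(y).$$
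The coefficient of $e_{v1}(y)$ is at most $\sqrt{Q_{v0}(y)P_{v0}(y)}$ by Cauchy–Schwarz. With that coefficient, the same recursion holds exactly for $H_v^2/2$.

By Lemma A.1, $e_v\le(1+4\pi^2/S^2)\bar e_v$. Induction now gives claim 4, since $(1+4\pi^2/S^2)^k\le2^{k/\alpha}$. ∎

**Lemma A.3.** *Let $v=(a,b]$, and let $h\ge0$ depend only on $y_{\le b}$ and the uniforms of blocks contained in $v$. Under the draft law,*
$$\mathbb E_{\mathrm{draft}}[h]=\sum_{y\in\Sigma^b}Q(y_{\le a})\,\mathbb E[W_v(y)h].\tag{3}$$
*In particular $y\sim Q$, and*
$$\Pr\nolimits_{\mathrm{draft}}[y_v\text{ is not in Bob's list}\mid y_{\le a}=u]\le n^{1/\alpha}H_v^2(u).\tag{4}$$

*Proof.* Integrate out the uniforms of the blocks strictly containing $v$, from the largest down. Each integration replaces a weight by the product of the weights of its halves.

What remains is a product of independent weights over a partition of $(0,n]$ that includes $v$. Integrating the other weights and summing over $y_{>b}$ gives (3). For (4), use $W\,\mathbf 1[W'=0]\le(\sqrt W-\sqrt{W'})^2$ and Lemma A.2. ∎

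## B Proof of Theorem 3.1

Set $\eta=\varepsilon/(Cn^2)$ for a large constant $C$, and $L=\log(n/\varepsilon)$. We first implement each subroutine with $O(L)$ bits and error $O(\eta)$.

### B.1 The Subroutines

**Lists.** Abandon a list computation if its time or output size exceeds $n/\eta^2$ times the corresponding bound in Lemma A.2. For a fixed block and history, this has probability at most $2\eta^2/n$. By (3), Cauchy–Schwarz and $\mathbb EZ_v^2\le n$, it has probability at most $2\eta$ at any given block under the draft law.

The retained lists have size polynomial in $n/\varepsilon$. An $O(L)$-bit shared random hash therefore identifies an entry, or its absence, with error at most $\eta$.

**Drafts.** For successive copies of $U$, Alice computes her root list and its total weight $Z$. She accepts the copy with probability $\min\{1,\eta Z/n\}$, and rejects it if the computation was abandoned. She then chooses a string in proportion to its weight.

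This samples the draft law after removing mass at most
$$\mathbb E[Z\mathbf 1[Z>n/\eta]]+2\eta\le3\eta.$$
With error at most $\eta$, it examines $O((n/\eta)\log(1/\eta))$ copies. The accepted index thus has $O(L)$ bits.

**Checking a block.** The parties first report any infinite sums. For each owner, they then use a hash to check whether $\lfloor2kq_{v,o}\rfloor$ is among the three integers $\lfloor2kp_{v,o}\rfloor+\{-1,0,1\}$.

**Testing inside a block.** This test runs only when $y_v$ is in Bob's list, so all the relevant sums are finite. Form vectors $\mathbf q=(2kq_{v',o})$ and $\mathbf p=(2kp_{v',o})$, indexed by blocks $v'\subseteq v$ and owners. Put $\mathbf z=\mathbf q-\mathbf p$.

For a shared vector $\mathbf s$ of random signs, Alice sends a three-bit hash of $\lfloor2\langle\mathbf s,\mathbf q\rangle\rfloor$. Bob raises a flag if it matches none of the hashes of $\lfloor2\langle\mathbf s,\mathbf p\rangle\rfloor+\{-1,0,1\}$.

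A flag requires $|\langle\mathbf s,\mathbf z\rangle|>1/2$, so it has probability at most $4\|\mathbf z\|_2^2$. If some $v'$ is bad, then $\|\mathbf z\|_\infty>1$. By symmetry, $|\langle\mathbf s,\mathbf z\rangle|>1$ with probability at least $1/2$, so a flag has probability at least $5/16$.

Repeat $O(L)$ times, and raise an alarm if at least one eighth of the repetitions are flagged. A bad block is missed with probability at most $\eta$. In all cases, Markov's inequality gives
$$\Pr[\text{alarm}]\le32\|\mathbf z\|_2^2.\tag{5}$$

**Acceptance.** The logarithm of $M(x_{\le\tau})/Q(x_{\le\tau})$ is a number known to Bob minus a number known to Alice. When Alice owns step $\tau$, (2) shows that these numbers differ by at most one. She sends hers to precision $\eta$, modulo a sufficiently large constant. Bob recovers it to that precision, and makes the acceptance decision with error $O(\eta)$.

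### B.2 Correctness

Consider the *ideal run*. Its drafts have their exact law, its lists and comparisons make no errors, and its tests always raise an alarm when there is a bad block.

The search checks blocks in nondecreasing order of their right endpoints, and skips only blocks containing no bad block. It therefore finds $\tau$.

Fix a stopped string $x_{\le\tau}$. It can be accepted only when the proposer owns its last step, and (2) makes the stated acceptance probability at most one. A trial thus accepts this string with probability exactly $M(x_{\le\tau})/(2e)$.

Consequently, each phase takes $2e$ trials on average and samples from $M$ stopped at $\tau$. Concatenating the phases samples $M$ exactly.

There are at most $n$ phases and $O(n)$ subroutine calls per trial. By Wald's identity and a union bound, the actual and ideal runs can be coupled to agree except with probability $O(n^2\eta)\le\varepsilon/3$.

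### B.3 Codelength

Fix the start of a phase. Let $\kappa_t$ be the relative entropy of the owner's next-symbol distribution from the other party's at step $t$. Put $\kappa=\mathbb E_M\sum_{t\le\tau}\kappa_t$. By the chain rule, the expected sum of $\kappa$ over all phases is $\mathcal D$.

**Bad blocks and alarms.** If $\mathbb Ee^{-X}\le1$, then
$$\mathbb E\min\{1,X^2\}\le e\,\mathbb E[e^{-X}-1+X]\le e\,\mathbb EX.$$
Apply this under $M$ to the log-likelihood ratio of owner to non-owner, summed over the steps of $v$ that are owned by $o$ and occur by time $\tau$. Each step lies in $k+1$ blocks, so
$$\mathbb E_M\sum_{v\subseteq(0,\tau]}\sum_o\min\{1,(q_{v,o}-p_{v,o})^2\}\le e(k+1)\kappa.\tag{6}$$

A bad block contributes at least $1/(4k^2)$ to this sum. A phase therefore ends at a bad block with probability $O(k^3\kappa)$. Every phase except the last ends this way, so the expected number of phases is $O(1+k^3\mathcal D)$.

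For terms with $v$ ending before $\tau$, (2) lets us replace $M$ by the proposer's law at the cost of a factor $e$. Combining (5) and (6), a trial has $O(k^4\kappa)$ expected alarms on blocks ending before $\tau$.

**Missing list entries.** Fix $v=(a,b]$ and a history $u$ with $\tau>a$. All laws in this paragraph are conditional on $u$ and restricted to $v$. Put $E=\{\tau<b\}$.

Let $\widetilde Q$ follow $Q$ through step $\tau$ and follow $M$ afterwards. Write $h^2=H^2(M,\widetilde Q)$. Then $\widetilde Q=Q$ outside $E$, and
$$Q(E)=\widetilde Q(E)\le2M(E)+2h^2.$$
It follows that $H^2(M,Q)\le h^2+M(E)+Q(E)\le3h^2+3M(E)$.

Bound $h^2$ by $D_{\mathrm{KL}}[M\|\widetilde Q]$, repeat the argument for $P$, and use the triangle inequality. This gives
$$H_v^2(u)\le12\Big(\mathbb E_M\Big[\sum_{t\in v,\ t\le\tau}\kappa_t\Big]+M(E)\Big).$$

Now average over histories and sum over the blocks of one height. By (2) and (4), the expected number of missing entries among blocks with $a<\tau$ is at most $12e\,n^{1/\alpha}(\kappa+1)$.

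**The total.** The search splits a block only if it contains step $\tau$, its entry is missing, or it raises an alarm. A trial therefore visits
$$O\big(kn^{1/\alpha}(\kappa+1)+k^4\kappa\big)$$
blocks in expectation, at $O(L)$ bits each. Summing over trials and phases gives $O(n^{1/\alpha}k^4L(1+\mathcal D))$ expected bits.

Each subroutine takes time $n^{O(\sqrt\alpha)}\varepsilon^{-O(1)}$. Stop the protocol if its communication or number of calls exceeds $3/\varepsilon$ times the corresponding bound on its expectation. Markov's inequality adds at most $2\varepsilon/3$ to the error. The bounds are affine in $\mathcal D$, so they also apply after averaging over an instance. ∎

## C From a Protocol to a Density Process

We now prove Theorem 4.1. Put $K=n^{1/\alpha}\ge2$, and suppose the protocol uses at most $Kd$ bits and $T$ queries. Since $n\ge2^{\alpha_0}$, we may assume that $n$ is as large as needed.

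### C.1 The Instance

Let $\sigma^2=d/(4n)$. Independently at every node $u$, draw $\theta_u$ uniformly from the circle $\mathbb R/2\pi\mathbb Z$ and draw $\zeta_u$ from $\mathcal N(0,\sigma^2)$ reduced modulo $2\pi$. Put $\theta'_u=\theta_u+\zeta_u$ and
$$Q(\pm1\mid u)=\tfrac12\pm\tfrac14\cos\theta_u,\qquad P(\pm1\mid u)=\tfrac12\pm\tfrac14\cos\theta'_u.$$
Alice owns every node. We even allow her queries to reveal $\theta_u$ and Bob's to reveal $\theta'_u$.

Bounding relative entropy by $\chi^2$-divergence gives $\mathbb E\mathcal D\le n\sigma^2/3=d/12$. Thus $\mathcal D\le d$ with probability at least $11/12$.

For a path $x$, abbreviate $\theta_{x_{<t}}$ to $\theta_t$, and likewise for $\zeta_t$ and $\theta'_t$. If $x\sim Q$ and we average over the instance, the variables $x_t\cos\theta_t$ are independent with mean $1/4$.

Let $\mathcal S$ be the event that the parties output the same path $x$ and
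$$\frac1n\sum_{t=1}^nx_t\cos\theta_t\ge\frac18.$$
By Chebyshev's inequality, $\Pr[\mathcal S]\ge\frac{11}{12}\cdot\frac23-\frac{64}n\ge\frac12$. From now on, $\mathbb P$ and $\mathbb E$ refer to the law conditioned on $\mathcal S$, while $\Pr$ refers to the original law.

### C.2 Revealing the Path

Let $Y_0$ contain all of the protocol's randomness. For $1\le t\le n$, let $Y_t$ contain $\theta_t,\zeta_t,x_t$ and all the values in the subtree that the path does not enter at step $t$. Thus $Y_{\le t}$ specifies $x_{\le t}$ and every value outside the subtree rooted there.

Use counting measure for each $x_t$ and the original laws for all other coordinates. Relative to this product measure, the density of $Y_{\le t}$ under $\mathbb P$ is
$$w_t=\frac{\Pr[\mathcal S,\ x_{\le t}=u\mid Y_0,\ \text{values outside the subtree at }u]}{\Pr[\mathcal S]},\tag{7}$$
evaluated at the specified node $u$. Write $\psi_t=\sqrt{w_t}$ and $\ell_t=\ln w_t$. All integrals and norms below use this reference measure.

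For $t>n$, let $Y_t=\theta_t$ be an independent uniform angle, and set $x_t=0$ and $w_t=w_n$.

A *window* is any integer interval $v=(a,b]$. For $t\ge b$, expand $\psi_t$ in a Fourier series in $\theta_v$, holding the other coordinates fixed, including the $\zeta$'s. Integrating the squared moduli of the coefficients gives a probability distribution on frequencies $\omega\in\mathbb Z^v$. Denote its expectation by $\mathbb E_t$, and put $\mathcal E_v=\|\omega\|_2^2$.

Let $G_s^v$ average a function over the shift $\theta_v\mapsto\theta_v+\xi$, where $\xi\sim\mathcal N(0,2sI)$. Then
$$\langle\psi_t,G_s^v\psi_t\rangle=\mathbb E_te^{-s\mathcal E_v}.$$

Finally, $\operatorname{av}$ denotes the average over $a\in\{0,\dots,n-1\}$. Shifting $a$ by at most $\sqrt n$ changes the average of a bounded quantity by $O(n^{-1/2})$.

**Lemma C.1.** *Let $v=(a,a+m]$, where $m\le\sqrt n$.*

1. *For every $t$, $\ell_t\le\ln2$ and $\mathbb E[-\ell_t]\le\ln(T+1)+1$.*
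2. *$\operatorname{av}\mathbb E_{a+m}[1-e^{-\mathcal E_v/m}]\ge1/800$.*
3. *If $\lambda/m\ge\sigma^2$, then $\operatorname{av}\mathbb E_{a+m}[1-e^{-\lambda\mathcal E_v/m}]\le160K\lambda$.*

*Proof of 1.* The upper bound follows from (7). Say that a run *enters* $u$ if either party queries a node in its subtree, or Alice's output passes through it.

Until its first query in that subtree, the run does not depend on the values there. Whether it enters $u$ is therefore determined by the conditioning variables in (7). If it does not enter, (7) is zero.

At most $T+1$ nodes of each depth are entered. Summing over $u$ gives $\mathbb P[w_t\le z]\le(T+1)z$. Integrating this tail bound proves the claim.

*Proof of 2.* Multiplication by $x_t\cos\theta_t$ has operator norm at most one. Its matrix elements between functions that are constant in $\theta_t$ vanish. Hence, for $t\in v$,
$$\mathbb E[x_t\cos\theta_t]\le2\sqrt{\mathbb E_{a+m}\mathbf 1[\omega_t\ne0]}.$$
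Average over $t\in v$ and over $a$. By the definition of $\mathcal S$, the left-hand side is at least $1/8-m/n\ge1/10$.

The fraction of nonzero frequencies is at most $\min\{1,\mathcal E_v/m\}$. Jensen's inequality thus gives
$$\operatorname{av}\mathbb E_{a+m}\min\{1,\mathcal E_v/m\}\ge1/400.$$
Now use $1-e^{-z}\ge\frac12\min\{1,z\}$.

*Proof of 3.* Let $\mathsf m$ be the transcript. Under $\mathbb P$, the law of the full array $\theta$ given $(Y_0,\theta',\mathsf m)$ is its original law given $\theta'$, conditioned on $\mathcal S$ and that transcript. Its expected relative entropy from the original law is
$$\mathbb E\ln\frac1{\Pr[\mathcal S,\mathsf m\mid Y_0,\theta']}\le\ln\frac{2^{Kd}}{\Pr[\mathcal S]}\le2Kd,$$
by Jensen's inequality.

The variables $(Y_0,\theta',\mathsf m)$ determine Bob's output $x$, and the original conditional law of $\theta$ is a product over nodes. Apply the chain rule, listing the off-path nodes first and then the path in order. The on-path terms $\iota_t\ge0$ sum to at most $2Kd$. Put $\iota_v=\sum_{t\in v}\iota_t$, with $\iota_t=0$ for $t>n$.

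Write $w=w_{a+m}$ and $\psi=\sqrt w$. Let $\bar w$ be the average of $w$ over $\theta_v$ given $\theta'_v$, with everything outside these angles fixed. Then $\mathbb E\ln(w/\bar w)$ is a conditional relative entropy of $\theta_v$. It conditions on less information than $\iota_v$, so convexity gives
$$\|\psi-\sqrt{\bar w}\|^2\le\mathbb E\ln(w/\bar w)\le\iota_v.$$
Resampling $\theta_v$ given $\theta'_v$ leaves $\bar w$ unchanged. It therefore changes $\psi$ by at most $2\sqrt{\iota_v}$ in $L^2$.

Exchanging the parties' roles, resampling $\theta'_v$ given $\theta_v$ changes $\psi$ by at most $2\sqrt{\iota'_v}$, where $\sum_t\iota'_t\le2Kd$.

Take independent copies $\zeta^1,\zeta^2$ of $\zeta_v$, and make the three moves
$$(\theta_v,\zeta_v)\to(\theta_v,\zeta^1)\to(\theta_v+\zeta^1-\zeta^2,\zeta^2)\to(\theta_v+\zeta^1-\zeta^2,\zeta_v).$$
Each consecutive pair has the joint law of one of the two resampling operations. Their overall effect is the Gaussian shift defining $G^v_{\sigma^2}$. Hence
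$$2\,\mathbb E_{a+m}[1-e^{-\sigma^2\mathcal E_v}]\le\big(2\sqrt{\iota_v}+4\sqrt{\iota'_v}\big)^2\le20(\iota_v+\iota'_v).$$
Each step lies in at most $m$ windows, so
$$\operatorname{av}\mathbb E_{a+m}[1-e^{-\sigma^2\mathcal E_v}]\le40mKd/n.$$
By concavity, replacing $\sigma^2$ by $\lambda/m$ multiplies this bound by at most $\lambda/(m\sigma^2)$. ∎

## D Proof of Theorem 4.1

### D.1 A Monotone Potential

For $t\ge b$, write $\psi_t=\psi_b\chi$. For each fixed $Y_{\le b}$, the function $\chi$ is a nonnegative unit vector in $L^2$ of the coordinates $Y_{(b,t]}$. Where $\psi_b=0$, choose any fixed vector of this kind.

Let $v$ end by time $b$. In this appendix, a prime means evaluation after the shift $\theta_v\mapsto\theta_v+\xi$. Expanding a square gives
$$\mathbb E_be^{-s\mathcal E_v}-\mathbb E_te^{-s\mathcal E_v}=\frac12\int\mathbb E_\xi\big[\psi_b\psi_b'\,\|\chi-\chi'\|^2\big]\ge0.\tag{8}$$

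For $v=(a,a+m]$, define
$$A_m(\lambda)=\operatorname{av}\mathbb E_{a+m}e^{-\lambda\mathcal E_v/m},\qquad \Gamma_{m,r}(\lambda)=A_m(\lambda)-\operatorname{av}\mathbb E_{a+m+r}e^{-\lambda\mathcal E_v/m}.$$
By (8), $\Gamma_{m,r}$ is nonnegative and nondecreasing in $r$.

The energy $\mathcal E$ of a window of length $qm$ is the sum of the energies of its $q$ subwindows of length $m$. Convexity of the exponential therefore gives, for $qm\le\sqrt n$,
$$A_m(\lambda)-A_{qm}(\lambda)\ge\frac1q\sum_{i=0}^{q-1}\Gamma_{m,im}(\lambda)-O(n^{-1/2}).\tag{9}$$

Set $B=\lceil\alpha\rceil$, $m_j=(2B)^j$ and $\delta=(\log\alpha)/\alpha$. Let $J$ be the largest integer with $m_J\le\sqrt n$. Then $J\gtrsim\log n/\log\alpha$.

Let $\lambda_0$ be the largest power of two not exceeding $10^{-11}/K$, and put
$$\Lambda=\{\lambda_0,2\lambda_0,\dots,1\}.$$
This set has $O(\log K)$ elements. Since $Kd\le n^{1/4+1/\alpha_0}$ and $n$ is large, $\lambda_0/m\ge\sigma^2$ for every $m\le\sqrt n$.

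Each $A_m(\lambda)$ lies in $[0,1]$. By (9), it decreases along the sequence $m_j$, up to errors $O(n^{-1/2})$. Consequently, at least half the indices $j<J$ satisfy
$$\sum_{\lambda\in\Lambda\cup\{2\}}|A_{m_j}(\lambda)-A_{m_{j+1}}(\lambda)|\lesssim\frac{\log K}{J}\lesssim\delta.$$

Fix such an index and write $m=m_j$. Apply (9) from $m$ to $2Bm$, and from $2m$ to $2Bm$. Since $|\Lambda|n^{-1/2}\lesssim\delta$, we obtain
$$\sum_{\lambda\in\Lambda}\Gamma_{m,Bm}(\lambda)\lesssim\delta,\qquad\sum_{\lambda\in\Lambda}\big(A_m(2\lambda)-A_{2m}(2\lambda)\big)\lesssim\delta.\tag{10}$$

### D.2 The Energy Is Predictable

Given $Y_{\le a}$, give $v=(a,a+m]$ the frequency distribution of the unit vector $\psi_{a+m}/\psi_a$. Averaging over $Y_{\le a}$ recovers $\mathbb E_{a+m}$. Put $R_\lambda=1-e^{-\lambda\mathcal E_v/m}$.

**Lemma D.1.** $\displaystyle\sum_{\lambda\in\Lambda}\operatorname{av}\mathbb E\,\operatorname{Var}(R_\lambda\mid Y_{\le a})\lesssim\delta$.

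*Proof.* Take consecutive windows $v_1=(a,a+m]$ and $v_2=(a+m,a+2m]$. Write $\psi=\psi_{a+m}$, $\Psi=\psi_{a+2m}=\psi\chi$, and $G_i=G^{v_i}_{\lambda/m}$.

For fixed $Y_{\le a+m}$, define
$$V=G_2\chi-\langle\chi,G_2\chi\rangle\chi,\qquad D=\|G_1\Psi-G_2\Psi\|,\qquad E=\mathbb E_\xi[\psi'\|\chi'-\chi\|^2].$$
Here the shift acts on $v_1$, and the norms are over $Y_{v_2}$. Notice that $\|V\|^2\le1$ is the conditional variance we need for $v_2$.

Taking the component along $\chi$ gives
$$G_1\psi-\tfrac12E=\langle G_1\Psi,\chi\rangle\le\psi+D.$$
Taking the orthogonal component and using Cauchy–Schwarz gives
$$\psi\|V\|\le D+\|\mathbb E_\xi[\psi'(\chi'-\chi)]\|\le D+\sqrt{E\,G_1\psi}.$$
If $D<\psi$ and $E<\psi$, then $G_1\psi\le5\psi/2$, and hence
$$\psi^2\|V\|^2\le2D^2+5\psi E.\tag{11}$$
If $D\ge\psi$ or $E\ge\psi$, (11) follows directly from $\|V\|\le1$.

By (8), $\operatorname{av}\int\psi E=2\Gamma_{m,m}(\lambda)\le2\Gamma_{m,Bm}(\lambda)$. Expanding $D^2$ and using (8) again gives
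$$\operatorname{av}\int D^2\le2A_m(2\lambda)-2A_{2m}(2\lambda)+O(n^{-1/2}).$$
Integrate (11), sum over $\lambda$, apply (10), and shift the averaging index by $m$. ∎

### D.3 A Perturbation That Changes the Density Moderately

Set $\eta_0=10^{-4}$. Call a history $Y_{\le a}$ *regular* if there is a $\lambda\in\Lambda$ such that
$$\eta_0\le\mathbb E[R_\lambda\mid Y_{\le a}]\le2\eta_0,\qquad \operatorname{Var}(R_\lambda\mid Y_{\le a})\le\eta_0^2.\tag{12}$$
Choose the smallest such $\lambda$.

Averaged over $a$, a history is regular with probability at least $10^{-3}$. To see this, use the following three bounds.

- By Lemma C.1(2), $\mathbb E[R_1\mid Y_{\le a}]\ge\eta_0$ with probability at least $1/800-\eta_0$.
- By Lemma C.1(3), $\mathbb E[R_{\lambda_0}\mid Y_{\le a}]>\eta_0$ with probability at most $2\cdot10^{-5}$.
- By Lemma D.1, some conditional variance exceeds $\eta_0^2$ with probability at most $10^{-4}$, once $\alpha_0$ is large.

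When the first event occurs and the other two do not, $R_{2\lambda}\le2R_\lambda$ guarantees a value satisfying (12).

For a regular history, shift $\theta_v$ by $\xi\sim\mathcal N(0,(2\lambda/m)I)$. Let $r=w'_{a+m}/w_{a+m}$, and define functions of $Y_{\le a+m}$ by
$$b_v=\mathbb E_\xi\big[(1-r)\mathbf 1[\tfrac19<r<9]\big],\qquad s_v=\mathbb E_\xi\big[(1-\sqrt r)^2\mathbf 1[\tfrac19<r<9]\big].$$
For other histories, set both to zero. Thus $|b_v|\le8$ and $0\le s_v\le4$.

**Lemma D.2.** *We have $\mathbb E[b_v\mid Y_{\le a}]=0$. For regular histories, $\mathbb E[s_v\mid Y_{\le a}]\ge\eta_0$.*

*Proof.* The exchange $(\theta_v,\xi)\mapsto(\theta_v+\xi,-\xi)$ preserves the reference measure. It reverses the sign of $(w-w')\mathbf 1[\frac19<w'/w<9]$, which proves the first claim.

For the second, let $\chi=\psi_{a+m}/\psi_a$, and let $\chi_\pm$ be its shifts by $\pm\xi$. Norms now include the average over $\xi$, and expectations of $R_\lambda$ are conditional on the history. Parseval's identity and (12) give
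$$\|\chi_+-\chi\|^2=2\mathbb ER_\lambda\ge2\eta_0,$$
$$\|\chi_++\chi_--2\chi\|^2=2\mathbb E[6R_\lambda^2-4R_\lambda^3+R_\lambda^4]\le12\mathbb ER_\lambda^2\le60\eta_0^2.$$

Where $\chi_+\ge3\chi$, nonnegativity of $\chi_-$ implies $\chi_++\chi_--2\chi\ge(\chi_+-\chi)/2$. This region contributes at most $240\eta_0^2$ to $\|\chi_+-\chi\|^2$. By symmetry, so does the region $\chi\ge3\chi_+$. The remaining contribution is at least $2\eta_0-480\eta_0^2\ge\eta_0$. ∎

### D.4 Nearby Maxima Must Differ

Let $v_i=(a+im,a+(i+1)m]$ for $0\le i\le B+1$. Define
$$F=\max_{t\in v_{B+1}}\ell_t-\max_{t\in v_0}\ell_t.$$

**Lemma D.3.** $\operatorname{av}\mathbb E|F|\gtrsim\delta^{-1/2}$.

*Proof.* For $\rho\ge1$, let $\phi(z)$ be $z/(\rho+3)$ clipped to $[-1,1]$. By Lemma D.2, the variables $b_{v_1},\dots,b_{v_B}$ are martingale differences. Therefore
$$\Big|\frac1B\sum_{i=1}^B\mathbb E[b_{v_i}\phi(F)]\Big|\le\frac8{\sqrt B}.\tag{13}$$
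We bound the summands from below.

Fix $1\le i\le B$, and let $b$ be the right endpoint of $v_i$. Put $w=w_b$, $\psi=\psi_b$ and $\Phi=\mathbb E[\phi(F)\mid Y_{\le b}]$. Let $\mathbf 1_*$ indicate that the history before $v_i$ is regular and $1/9<w'/w<9$.

The choice of $\lambda$ depends only on that history. The same exchange as in Lemma D.2 therefore gives
$$\mathbb E[b_{v_i}\phi(F)]=\frac12\int\mathbb E_\xi\big[\mathbf 1_*(w-w')(\Phi-\Phi')\big].\tag{14}$$

Let $\chi$ be the square root of the conditional density of the future through $v_{B+1}$. Put $X=\ln(w/w')$ and $h=\|\chi-\chi'\|$. We claim that, on the event indicated by $\mathbf 1_*$,
$$\big|\Phi'-\mathbb E[\phi(F-X)\mid Y_{\le b}]\big|\le14h.\tag{15}$$

Indeed, write $p_t$ and $p'_t$ for the marginal densities through time $t$ of the two future laws. Then $\ell_t=\ln w+\ln p_t$ and $\ell'_t=\ln w-X+\ln p'_t$. The maximum over $v_0$ is unaffected by the shift. Changing the future law from $\chi'^2$ to $\chi^2$ costs at most $2h$, since $|\phi|\le1$.

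Next, stop at the first time $|\ln(p_t/p'_t)|>z$. Data processing for Hellinger distance shows that this occurs under $\chi^2$ with probability at most
$$\frac{h^2}{(1-e^{-z/2})^2}\le\frac{9h^2}{z^2},\qquad0<z\le1.$$
It follows that the expectation of $\min\{1,\max_t|\ln(p_t/p'_t)|\}$ is at most $6h$. Since $|\phi(z)-\phi(z')|\le2\min\{1,|z-z'|\}$, replacing $p'_t$ by $p_t$ inside the maximum costs at most $12h$. This proves (15).

On the same event, $|w-w'|\le3\psi\psi'$. Thus the error from using (15) in (14) is at most
$$21\int\mathbb E_\xi[\mathbf 1_*\psi\psi'h].$$
We have $\int\mathbb E_\xi[\mathbf 1_*\psi\psi']\le1$. The history-dependent choice of $\lambda$ is covered by summing the nonnegative integrands in (8) over all $\lambda\in\Lambda$. Cauchy–Schwarz and (10) therefore bound the error, averaged over $a$, by $O(\sqrt\delta)$.

For the main term, monotonicity of $\phi$ makes $(w-w')(\phi(F)-\phi(F-X))$ nonnegative. When $|F|\le\rho$, both arguments lie in the linear part of $\phi$, because $|X|<3$. The expression then equals
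$$\frac{(w-w')\ln(w/w')}{\rho+3}\ge\frac{4(\psi-\psi')^2}{\rho+3}.$$
Combining this with (13) and (14) gives
$$\frac1B\sum_{i=1}^B\operatorname{av}\mathbb E\big[s_{v_i}\mathbf 1[|F|\le\rho]\big]\lesssim(\rho+3)\big(B^{-1/2}+\sqrt\delta\big)\lesssim(\rho+3)\sqrt\delta.\tag{16}$$

Without the indicator, the left-hand side is at least $10^{-3}\eta_0-O(n^{-1/2})$, by Lemma D.2 and the probability of a regular history.

Choose $\rho=c_1\delta^{-1/2}$, with $c_1$ a sufficiently small absolute constant. For large $\alpha_0$, we have $\rho\ge1$, and (16) accounts for at most half of that lower bound. Since $s_{v_i}\le4$, the event $|F|>\rho$ has average probability bounded below by a positive absolute constant. ∎

### D.5 Adding the Scales

Set $h_T=\ln(T+1)+3$ and
$$\mu_j=\operatorname{av}\mathbb E\max_{t\in(a,a+m_j]}\ell_t.$$
By Lemma C.1, the expected maximum over any window lies in $[-h_T,\ln2]$.

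A window of length $m_{j+1}$ contains the windows $v_0$ and $v_{B+1}$ of length $m_j$. Let $F_j$ be the difference of their maxima. The identity $\max\{z,z'\}=(z+z'+|z-z'|)/2$ gives
$$\mu_{j+1}\ge\mu_j+\tfrac12\operatorname{av}\mathbb E|F_j|-O(h_Tn^{-1/2}).$$

Sum over $j<J$. Lemma D.3 applies to at least half of these indices, and $Jn^{-1/2}\lesssim1$. We conclude that
$$\ln(T+1)+3\ \gtrsim\ J\delta^{-1/2}\ \gtrsim\ \frac{\sqrt\alpha}{(\log\alpha)^{3/2}}\,\log n.$$
For sufficiently large $\alpha_0$, the additive constants can be absorbed. This proves Theorem 4.1. ∎
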